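\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\begin{document}

\title{Likelihood Inference from Partially Nominated Sets: A Short Proof of Asymptotic Normality under Perfect Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the estimation of a cumulative distribution function $F$ from a partial nomination sample, at a fixed point $t$ with $0<F(t)<1$. Akbari Ghamsari, Zamanzade and Asadi showed that the maximum likelihood estimator is asymptotically normal when the ranking is perfect, the set size is fixed and the stratum proportions converge. Their proof combines a log-concavity theorem for beta mixtures, a second-order expansion of the log-likelihood and a limit theorem for maximizers of concave processes. A proof that needs none of these is given here. The likelihood equation is rearranged into an exact formula for the estimation error, and the result follows from the binomial central limit theorem and Slutsky's theorem. Under the same assumptions, the formula also covers the moment-based estimator, and it allows empty strata. Short separate arguments show that the maximum likelihood estimator is unique and determine when the two estimators have the same asymptotic variance.
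\end{abstract}

\section{Introduction}

The prevalence of a disease such as osteoporosis is the value of a cumulative distribution function (CDF) at a threshold in one of its tails. When exact measurements are costly and rough comparisons are cheap, it can pay to inspect small sets of subjects and to measure only the one who appears most extreme in each set. This design, called nomination sampling, was used by \citet{Willemain} for the median and by \citet{Boyles} for the CDF. In practice, the ranker may be unable to separate several candidates. In the related setting of ranked set sampling, \citet{Frey} proposed breaking such ties at random and recording them, and \citet{ZW} used this information to estimate proportions.

\citet{AZA} introduced the corresponding variant of nomination sampling, called partial nomination sampling (PNS), together with a moment-based (MB) and a maximum likelihood (ML) estimator of the CDF. Their main result, Theorem 3 of that paper, is the pointwise asymptotic normality of the ML estimator under perfect ranking, for a fixed set size and convergent stratum proportions. Their proof, the only one we know that is written for this design, has three parts. Concavity of the log-likelihood is taken from a theorem of \citet{Mu}, which rests on a majorization argument and on inequalities for sums of products of binomial coefficients. The log-likelihood is then expanded to second order. Finally, the convexity lemmas of \citet{Hjort} transfer the expansion to the maximizer.

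The classical alternatives also need preparation. The method of \citet{Cramer} expands the score, so it requires control of higher derivatives and an argument that the maximizer is the consistent root. The method of \citet{Huber} requires a monotone score, which is concavity again. The multinomial theory of \citet{Birch} uses only first derivatives, but it establishes consistency before turning to a local analysis of the likelihood.

In this paper, these steps are replaced by one identity, equation \eqref{eq:identity} below. The likelihood equation says that a weighted sum of binomial residuals is zero. We leave the weights evaluated at the estimator and factor the estimation error out of the binomial means. This expresses the error, for every sample, as a linear combination of centered binomial counts with bounded coefficients. Consistency and the normal limit are both read from it.

The ingredients have earlier sources. Efficient estimation through roots of weighted linear forms in the residuals goes back to \citet{Ferguson}. The factorization is Carath\'eodory's form of the derivative, familiar from proofs of the delta method. The closest work is that of \citet{DZ} on ranked set samples. They write the score in the weighted form used here, normalize the weights at the endpoints as we do, and derive linear expansions and an efficiency comparison for the MB and ML estimators. What we add is the observation that, for PNS, a single factorization on the whole parameter interval gives a complete proof.

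Section \ref{sec:design} describes the model. Section \ref{sec:est} proves the limit theorems; the whole proof of the main result consists of the proofs of Theorems \ref{thm:root} and \ref{thm:ml}. Section \ref{sec:comp} compares the estimators, and Section \ref{sec:end} contains some concluding remarks.

\section{Sampling design and notation}\label{sec:design}

We work in the perfect ranking model of \citet{AZA} for the lower-tail design, MinPNS. There are $n$ independent sets, each consisting of $m$ independent units with CDF $F$. A set belongs to the $r$-th stratum if $r$ of its units are tied for the lowest rank. The measured unit is then distributed as a uniform choice among the $r$ smallest of $m$ independent draws from $F$. As in that paper, the stratum sizes $n_1,\ldots,n_m$, which sum to $n\geq1$, are treated as fixed.

Throughout, $m$ and $t$ are fixed, and all limits are taken as $n\to\infty$ under the assumptions
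\begin{equation}\label{eq:assume}
p=F(t)\in(0,1),\qquad q_r=\frac{n_r}{n}\to\lambda_r\in[0,1]\quad(r=1,\ldots,m).
\end{equation}
The original theorem requires $\lambda_r\in(0,1)$. The condition on $p$ is implicit there, since the asymptotic variance is otherwise undefined. If $p\in\{0,1\}$, both estimators below equal $p$ almost surely.

Let $K_x$ be binomial with parameters $m$ and $x$. The $i$-th smallest unit of a set is at most $t$ exactly when at least $i$ of its units are. Hence a measured unit in the $r$-th stratum is at most $t$ with probability $B_r(p)$, where
\begin{equation}\label{eq:B}
B_r(x)=\frac1r\sum_{i=1}^{r}\mathbb{P}(K_x\geq i),\qquad
\beta_r(x)=B_r'(x)=\frac mr\sum_{k=0}^{r-1}\binom{m-1}{k}x^k(1-x)^{m-1-k}.
\end{equation}
These are the functions $\mathbb{B}_{(r)}$ and $\beta_{(r)}$ of \citet{AZA}. The limit theorems use only the following evident facts:
\[
B_r\text{ is a polynomial},\qquad B_r(0)=0,\qquad B_r(1)=1,\qquad \beta_r>0\text{ on }(0,1).
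\]

Put $v_r=B_r(1-B_r)$, and let $S_r$ be the number of measured values in the $r$-th stratum that do not exceed $t$. The $S_r$ are independent binomial variables with parameters $n_r$ and $B_r(p)$. Thus
\begin{equation}\label{eq:clt}
Z_r=\frac{S_r-n_rB_r(p)}{\sqrt n}\xrightarrow{d}N\bigl(0,\lambda_rv_r(p)\bigr)
\end{equation}
jointly in $r$, with independent limits. This follows from the binomial central limit theorem if $\lambda_r>0$, and from $\mathbb{E}Z_r^2=q_rv_r(p)\to0$ if $\lambda_r=0$.

\section{Estimation of the CDF}\label{sec:est}

Both estimators will turn out to solve an equation of the form
\begin{equation}\label{eq:root}
\sum_{r=1}^{m}w_r(T_n)\bigl\{S_r-n_rB_r(T_n)\bigr\}=0,
\end{equation}
so this equation is studied first.

\begin{thm}\label{thm:root}
Consider a perfectly ranked MinPNS sample satisfying \eqref{eq:assume}. Let $w_1,\ldots,w_m$ be fixed, continuous, strictly positive functions on $[0,1]$, and let $T_n\in[0,1]$ be a statistic satisfying \eqref{eq:root}. Then $\sqrt n(T_n-p)\xrightarrow{d}N(0,\sigma_w^2)$, where
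\[
\sigma_w^2=\frac{\sum_{r}\lambda_rw_r(p)^2v_r(p)}{\bigl(\sum_{r}\lambda_rw_r(p)\beta_r(p)\bigr)^2}.
\]
\end{thm}

\begin{proof}
Write $B_r(x)-B_r(p)=(x-p)D_r(x)$. The polynomial $D_r$ is positive on all of $[0,1]$, because $B_r$ is strictly increasing there and $D_r(p)=\beta_r(p)>0$. Substituting $S_r-n_rB_r(T_n)=\sqrt nZ_r-nq_r(T_n-p)D_r(T_n)$ in \eqref{eq:root} gives
\begin{equation}\label{eq:identity}
\sqrt n\,(T_n-p)=\frac{\sum_{r}w_r(T_n)Z_r}{\sum_{r}q_rw_r(T_n)D_r(T_n)}.
\end{equation}
Since $\sum_rq_r=1$, the denominator is at least $\min_r\min_{[0,1]}w_rD_r>0$. The $w_r$ are bounded, so
\begin{equation}\label{eq:bound}
\sqrt n\,|T_n-p|\leq C\sum_{r}|Z_r|
\end{equation}
for a constant $C$ that depends on neither the data nor the stratum sizes. By \eqref{eq:clt}, $T_n\to p$ in probability. Hence $w_r(T_n)\to w_r(p)$ and $D_r(T_n)\to\beta_r(p)$ in probability, and the claim follows from \eqref{eq:clt}, \eqref{eq:identity} and Slutsky's theorem.
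\end{proof}

\subsection{The moment-based estimator}

The MB estimator $F_{mb}(t)$ matches the total count to its expectation. It is the solution $x$ of $\sum_rq_rB_r(x)=n^{-1}\sum_rS_r$, which exists and is unique because the left side increases continuously and strictly from $0$ to $1$ on $[0,1]$.\footnote{The left side is the function $g$ of \citet{AZA}. The factors $q_r$ appear in their derivation of $g$, but are missing from its displayed formula.} The next result corresponds to Theorem 1 of \citet{AZA}.

\begin{thm}\label{thm:mb}
For a perfectly ranked MinPNS sample satisfying \eqref{eq:assume},
\[
\sqrt n\bigl(F_{mb}(t)-F(t)\bigr)\xrightarrow{d}N(0,\sigma_{mb}^2),\qquad
\sigma_{mb}^2=\frac{\sum_r\lambda_rv_r(p)}{\bigl(\sum_r\lambda_r\beta_r(p)\bigr)^2}.
\]
\end{thm}

\begin{proof}
Take $w_r\equiv1$ in Theorem \ref{thm:root}.
\end{proof}

\subsection{The maximum likelihood estimator}

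Up to a constant factor, and with $0^0=1$, the likelihood of the counts is
\[
L(x)=\prod_{r=1}^{m}B_r(x)^{S_r}\bigl(1-B_r(x)\bigr)^{n_r-S_r},\qquad x\in[0,1].
\]
It is continuous, so it has a maximizer $F_{ml}(t)$. We can now prove the main result.

\begin{thm}\label{thm:ml}
For a perfectly ranked MinPNS sample satisfying \eqref{eq:assume}, and any maximizer $F_{ml}(t)$ of $L$ on $[0,1]$,
\[
\sqrt n\bigl(F_{ml}(t)-F(t)\bigr)\xrightarrow{d}N(0,\sigma_{ml}^2),\qquad
\sigma_{ml}^2=\left(\sum_{r=1}^{m}\lambda_r\frac{\beta_r(p)^2}{B_r(p)\bigl(1-B_r(p)\bigr)}\right)^{-1}.
\]
\end{thm}

\begin{proof}
On $(0,1)$ we have $L>0$ and
\[
x(1-x)(\log L)'(x)=\sum_{r}w_r(x)\bigl\{S_r-n_rB_r(x)\bigr\},\qquad
w_r(x)=\frac{x(1-x)\beta_r(x)}{B_r(x)\bigl(1-B_r(x)\bigr)}.
\]
Differentiation lowers the order of a zero of a polynomial by one. Thus $x\beta_r$ and $B_r$ vanish to the same order at $0$, and so do $(1-x)\beta_r$ and $1-B_r$ at $1$. Consequently, $w_r$ extends to a continuous, strictly positive function on $[0,1]$.

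If $T_n=F_{ml}(t)$ lies in $(0,1)$, it satisfies \eqref{eq:root} because $(\log L)'(T_n)=0$. If $T_n$ is $0$ or $1$, then $L(T_n)>0$ forces $S_r=n_rB_r(T_n)$ for every $r$, and \eqref{eq:root} holds again. So Theorem \ref{thm:root} applies. With $J=\sum_r\lambda_r\beta_r(p)^2/v_r(p)$, the factors $p(1-p)$ cancel and $\sigma_w^2=J/J^2=\sigma_{ml}^2$.
\end{proof}

Uniqueness of the maximizer was not needed above. \citet{AZA} obtain it from the theorem of \citet{Mu}, and for completeness we prove it directly. The argument is the standard one showing that tail integration preserves log-concavity \citep{Prekopa,Bagnoli}.

\begin{prop}\label{prop:unique}
Let $h_r=\beta_r/(1-B_r)$. Then $\beta_r'\leq0$ and $h_r'>0$ on $(0,1)$. Moreover, $L$ has exactly one maximizer on $[0,1]$ for every sample.
\end{prop}

\begin{proof}
Let $f$ be a polynomial such that $f>0$ and $f'/f$ is nonincreasing on $(0,1)$, and put $G(x)=\int_x^1f(u)\,du$. For $x\in(0,1)$ and $a=f'(x)/f(x)$,
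\begin{equation}\label{eq:tail}
\left(\frac fG\right)'(x)=\frac{f(x)}{G(x)^2}\left\{f(1)+\int_x^1\bigl(af(u)-f'(u)\bigr)\,du\right\}>0.
\end{equation}
Indeed, $f(1)$ and the integrand are nonnegative. If $f$ is constant then $f(1)>0$, and otherwise the integrand is a nonzero polynomial.

For $r=m$ we have $\beta_m\equiv1$, and \eqref{eq:tail} with $f=\beta_m$ gives $h_m'>0$. For $r<m$ we have $\beta_r(1)=0$, and differentiating the sum for $\beta_r$ in \eqref{eq:B} gives, after telescoping,
\[
-\beta_r'(x)=\frac{m(m-1)}{r}\binom{m-2}{r-1}x^{r-1}(1-x)^{m-r-1}.
\]
This function is positive and log-concave on $(0,1)$. By \eqref{eq:tail} with $f=-\beta_r'$ and $G=\beta_r$, the ratio $\beta_r'/\beta_r$ is decreasing. A second use of \eqref{eq:tail}, with $f=\beta_r$ and $G=1-B_r$, gives $h_r'>0$.

It follows that $(\log L)'=\sum_r\{S_r\beta_r/B_r-(n_r-S_r)h_r\}$ is strictly decreasing on $(0,1)$. So the continuous function $L$ is either strictly monotone on $[0,1]$, or strictly increasing and then strictly decreasing.
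\end{proof}

\section{Comparisons}\label{sec:comp}

\subsection{Asymptotic variances}

The next statement is Theorem 4 of \citet{AZA}. Its equality case depends on the numbers $\beta_r(p)/v_r(p)$ being distinct. This is used there without proof, and it is verified below.

\begin{thm}\label{thm:comp}
Under perfect ranking and \eqref{eq:assume}, $\sigma_{ml}^2\leq\sigma_{mb}^2$, with equality if and only if $\lambda_r=1$ for some $r$.
\end{thm}

\begin{proof}
With all functions evaluated at $p$, the Cauchy--Schwarz inequality gives
\[
\Bigl(\sum_r\lambda_r\beta_r\Bigr)^2\leq\Bigl(\sum_r\lambda_rv_r\Bigr)\Bigl(\sum_r\lambda_r\beta_r^2/v_r\Bigr),
\]
which is the stated inequality. Equality holds exactly when $\beta_r/v_r$ takes the same value for all $r$ with $\lambda_r>0$. It therefore suffices to show that $\beta_r/v_r$ is strictly decreasing in $r$.

Let $r<m$ and $x\in(0,1)$. By \eqref{eq:B}, $rB_r(x)=\mathbb{E}\min(K_x,r)$ and $(r+1)B_{r+1}(x)=rB_r(x)+\mathbb{P}(K_x>r)$. Hence
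\[
r(r+1)\bigl\{B_r(x)-B_{r+1}(x)\bigr\}=rB_r(x)-r\,\mathbb{P}(K_x>r)=\sum_{k=1}^{r}k\,\mathbb{P}(K_x=k)=rx\beta_r(x),
\]
and so
\[
\frac{B_r(x)}{1-B_r(x)}\cdot\frac{1-B_{r+1}(x)}{B_{r+1}(x)}=1+\frac{h_r(x)}{r+1}\cdot\frac{x}{B_{r+1}(x)}.
\]
By Proposition \ref{prop:unique}, $h_r'>0$ and $B_{r+1}$ is concave. Since $B_{r+1}(0)=0$, the ratio $x/B_{r+1}(x)$ is nondecreasing, and the right side has a positive derivative. The logarithmic derivative of the left side is $\beta_r/v_r-\beta_{r+1}/v_{r+1}$, which is therefore positive.
\end{proof}

\subsection{Mean square errors}

The simulations of \citet{AZA} compare mean square errors, whose convergence does not follow from convergence in distribution alone. Under the assumptions of Theorem \ref{thm:ml}, it follows from \eqref{eq:bound}. Since $\sqrt nZ_r$ is a sum of $n_r$ independent centered variables bounded by one, $\mathbb{E}Z_r^4\leq(n_r+3n_r^2)/n^2\leq4$. For $z=mb$ and $z=ml$, the variables $\sqrt n(F_z(t)-p)$ thus have bounded fourth moments, and uniform integrability gives
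\[
\sqrt n\bigl(\mathbb{E}F_z(t)-p\bigr)\to0,\qquad n\,\mathbb{E}\bigl(F_z(t)-p\bigr)^2\to\sigma_z^2.
\]
In particular, the efficiency of $F_z(t)$ relative to the empirical CDF of a simple random sample of size $n$, measured by the ratio of mean square errors, converges to $p(1-p)/\sigma_z^2$.

\section{Concluding remarks}\label{sec:end}

The asymptotic normality of the ML and MB estimators in perfectly ranked MinPNS was derived from the exact formula \eqref{eq:identity}. Only first derivatives were used, and there was no remainder to estimate. The results carry over to the upper-tail design by counting the measured values that exceed $t$ and replacing $p$ with $1-p$.

The proofs of Theorems \ref{thm:root}--\ref{thm:ml} use no property of the $B_r$ beyond the facts listed after \eqref{eq:B}. They therefore apply to any design with finitely many strata in which the measured unit of each stratum follows a known mixture of order statistics. The results are pointwise in $t$, and ranking errors of unknown form are not covered.

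\end{document}
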